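\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\hC}{\hat C}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\st}{\mathrm{st}}

\title{The Likelihood Cost of Belief Propagation Compatibility\\ in Gaussian MRF Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furtlehner, Han, Lasgouttes and Martin calibrate a Gaussian Markov random field (GMRF) by adding links to the Chow--Liu tree, while trying to keep the model usable by Gaussian belief propagation (GaBP). We determine how much likelihood any procedure with this aim must give up. Call a model on the $N$ observed variables \emph{compatible} if GaBP has a fixed point with normalizable beliefs. Over covariance matrices of condition number at most $\kappa$, the worst-case Kullback--Leibler loss per variable of the best compatible model vanishes exactly for $\kappa\le(3+\sqrt5)/2$. For $\kappa\ge e^2$ it is within $6/5$ of $\frac25\log(\kappa/\log\kappa)$. For uniformly random eigenvectors and bounded $\kappa$ we find the asymptotic loss exactly, and show that grouping the variables into blocks of size $o(N)$ does not reduce it. For $N\ge4$, the likelihood of compatible models is bounded for almost all data if and only if there are at least $N/3$ samples. It is never bounded with $N/5$ samples or fewer, and $N/5$ is the asymptotic threshold for independent Gaussian variables. If the fixed point must also be stable, the loss for random eigenvectors is again found exactly, but the worst-case coefficient of $\log\kappa$ is only located between $2/5$ and $5/12$.
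\end{abstract}

\tableofcontents

\section{Introduction}

We consider the selection of a GMRF under an algorithmic constraint. An empirical covariance matrix $\hC$ of $N$ variables is given, and one looks for a precision matrix $A$ of high likelihood on which inference can be run with GaBP. The unconstrained optimum $\hC^{-1}$ need not have this property.

Furtlehner, Han, Lasgouttes and Martin~\cite{FHLM} start from the Chow--Liu tree, their \emph{Bethe reference point}, and add links one at a time. In their experiments, enforcing walk-summability halts the construction at a poor likelihood. A weaker spectral constraint goes further, without a guarantee. On their larger data set the best sparse GaBP model stays behind the full Gaussian model. It is natural to ask how much of such a gap could be removed by a better search, by more links or by a sharper convergence criterion.

Earlier work bearing on this question is of four kinds.
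\begin{itemize}
\item \emph{Sufficient conditions.} GaBP converges for diagonally dominant~\cite{WF} and, more generally, walk-summable models~\cite{MJW}. Calibration under conditions of this type is pursued in~\cite{MFHL}.
\item \emph{Criteria for a given model.} Convergence of the variances is governed by the computation tree~\cite{MJW}. Su and Wu~\cite{SW1,SW2} give necessary and sufficient conditions for convergence. Watanabe~\cite{Wat} has recently described the fixed points in detail through the spectral theory of the universal cover.
\item \emph{Changes to the algorithm.} Diagonal loading of $A$, with an outer correction loop, recovers the means of any valid model~\cite{JBD}. Here the algorithm is fixed and the model is free.
\item \emph{Maximum likelihood thresholds.} The number of samples needed for a bounded likelihood has been studied for models on a fixed graph~\cite{GS}. For attractive models it does not grow with $N$~\cite{SH,LUZ}.
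\end{itemize}
To our knowledge, these works give no limit on the likelihood attainable by the whole class of models on which GaBP can work. We obtain such limits, together with constructions that match them.

The limits assume only \emph{compatibility}, the existence of a fixed point with normalizable beliefs. They therefore hold for every graph, dense or sparse, and for every schedule, damping and initialization. We also treat \emph{stable} models, for which the parallel update of the means is stable at such a fixed point. The loss of a model is its Kullback--Leibler divergence from $\mathcal N(0,\hC)$, per variable. There are three results.
\begin{itemize}
\item If $\hC$ has uniformly random eigenvectors and bounded condition number, compatibility amounts asymptotically to one constraint: the standard deviation of the eigenvalues of $A$ is at most half their mean. Stability adds that no eigenvalue exceeds twice the mean (Theorem~\ref{th:random}).
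\item At condition number $\kappa$, the worst-case loss of the best compatible model is $\frac25\log(\kappa/\log\kappa)+O(1)$ as $\kappa\to\infty$. It is zero exactly up to $\kappa=(3+\sqrt5)/2$. For stable models the lower bound persists, and our upper bound is $\frac5{12}\log\kappa+\frac12$ (Theorem~\ref{th:worst}).
\item For $N\ge4$, the least number of samples for which the likelihood of compatible models is almost surely bounded is $\lceil N/3\rceil$ (Theorem~\ref{th:samples}).
\end{itemize}
Models with hidden variables, and generalized belief propagation on overlapping regions, are not covered.

Section~\ref{sec:prelim} fixes the definitions and collects criteria for compatibility and stability. Section~\ref{sec:cert} proves the trace inequality behind the lower bounds. Sections~\ref{sec:random}, \ref{sec:worst} and~\ref{sec:samples} treat random eigenvectors, the worst case and the number of samples, in that order.

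\section{Preliminaries}\label{sec:prelim}

\subsection{Inverse Gaussian problem}

Variables are centered and $\Id$ is the identity matrix. As in~\cite{FHLM}, the log likelihood of a precision matrix $A\succ0$ is
\[
\LL(A)=\log\det A-\Tr(A\hC).
\]
When $\hC\succ0$, the \emph{loss} of $A$ is
\[
\ell(A)=\frac1N D_{KL}\bigl(\mathcal N(0,\hC)\,\Vert\,\mathcal N(0,A^{-1})\bigr)
=\frac1{2N}\bigl[\Tr(A\hC)-N-\log\det(A\hC)\bigr].
\]
We use weak duality in the following form. Suppose that $M$ is symmetric, $\Tr(AM)\ge0$ and $\hC-M\succ0$. Then
\[
\Tr(A\hC)\ge\Tr\bigl(A(\hC-M)\bigr)\ge N+\log\det A+\log\det(\hC-M),
\]
and hence
\begin{equation}\label{eq:dual}
\LL(A)\le-N-\log\det(\hC-M),\qquad
\ell(A)\ge\frac1{2N}\log\frac{\det(\hC-M)}{\det\hC}.
\end{equation}
The first bound does not require $\hC$ to be invertible.

\subsection{Compatible and stable models}

For the density proportional to $\exp(-\frac12x^TAx+h^Tx)$, GaBP attaches a cavity precision and a cavity field to each ordered pair $i\ne j$. Their updates are
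\begin{align}
q_{i\to j}&\longleftarrow A_{ii}-\sum_{k\ne i,j}\frac{A_{ik}^2}{q_{k\to i}},\label{eq:q}\\
h_{i\to j}&\longleftarrow h_i-\sum_{k\ne i,j}\frac{A_{ik}}{q_{k\to i}}\,h_{k\to i}.\label{eq:h}
\end{align}
Pairs with $A_{ij}=0$ have no influence and are kept for uniformity. By \emph{plain GaBP} we mean the parallel, undamped iteration started from $q_{i\to j}=A_{ii}$ and $h_{i\to j}=h_i$.

At a fixed point of (\ref{eq:q}), the belief of $i$ has precision
\[
p_i=A_{ii}-\sum_{k\ne i}\frac{A_{ik}^2}{q_{k\to i}}.
\]
The precision matrix of the belief of $(i,j)$ has diagonal entries $q_{i\to j}$, $q_{j\to i}$ and off-diagonal entry $A_{ij}$, so its determinant is $p_iq_{j\to i}$. Thus all beliefs are normalizable exactly when all $q_{i\to j}$ and $p_i$ are positive. We call such a fixed point \emph{proper}.

A matrix $A\succ0$ is \emph{compatible} if it has a proper fixed point. It is \emph{stable} if, at some proper fixed point, the linear part of (\ref{eq:h}) has spectral radius less than $1$. Both properties are invariant under $A\mapsto EAE$ with $E$ positive diagonal.

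\paragraph{Grouped variables.}
GaBP can also be run on the groups $I,J,\dots$ of a partition of the variables. A proper fixed point then consists of matrices $P_J\succ0$ and $Q_{J\to I}\succ0$ such that, with $G_{I\to J}=A_{JI}Q_{I\to J}^{-1}A_{IJ}$,
\begin{equation}\label{eq:block}
A_{JJ}=P_J+\sum_{I\ne J}G_{I\to J},\qquad Q_{J\to I}=P_J+G_{I\to J}.
\end{equation}
We call $A\succ0$ \emph{$b$-compatible} if such a fixed point exists for some partition into groups of size at most $b$. The case $b=1$ is compatibility.

\paragraph{A convex family of compatible models.}
The following monotonicity argument is standard; see~\cite{SW1}.

\begin{lemma}\label{lem:mono}
Let $A\succ0$. Suppose that there are numbers $\underline q_{i\to j}>0$ with
\begin{equation}\label{eq:sub}
\underline q_{i\to j}\le A_{ii}-\sum_{k\ne i,j}\frac{A_{ik}^2}{\underline q_{k\to i}},
\qquad
0<A_{ii}-\sum_{k\ne i}\frac{A_{ik}^2}{\underline q_{k\to i}}
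\end{equation}
for all $i\ne j$. Then the precisions of plain GaBP converge to a proper fixed point $q\ge\underline q$.
\end{lemma}

\begin{proof}
The update (\ref{eq:q}) preserves order on positive vectors. The initial vector dominates both $\underline q$ and its own update. The iterates therefore decrease and stay above $\underline q$. At the limit, the second inequality gives $p_i>0$.
\end{proof}

Let $\KK$ be the set of symmetric matrices $A$ for which there are $u_i>0$ with
\begin{equation}\label{eq:cone}
A_{ii}\ge u_i+\sum_{k\ne i}\frac{A_{ik}^2}{u_k}\qquad\text{for all }i.
\end{equation}
It is a convex cone, because $a^2/u$ is jointly convex and homogeneous of degree one. Its positive definite members are compatible, by Lemma~\ref{lem:mono} with $\underline q_{i\to j}=u_i$.

\subsection{Bethe form of a fixed point}

At a proper fixed point put $t_{ij}=-A_{ij}/\sqrt{q_{i\to j}q_{j\to i}}$. Then $|t_{ij}|<1$ and $p_i=(1-t_{ij}^2)q_{i\to j}$. For complex $|z|\le1$ define
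\[
H(z)_{ii}=1+\sum_{k\ne i}\frac{z^2t_{ik}^2}{1-z^2t_{ik}^2},\qquad
H(z)_{ij}=-\frac{zt_{ij}}{1-z^2t_{ij}^2}.
\]
The fixed point equations become
\begin{equation}\label{eq:bethe}
A_{ij}=\sqrt{p_ip_j}\,H(1)_{ij}\qquad\text{for all }i,j.
\end{equation}
Conversely, a positive definite matrix of this form is compatible: take $q_{i\to j}=p_i/(1-t_{ij}^2)$. The Bethe inverse susceptibility of an Ising model, as written in~\cite[Section~2.1]{FHLM}, has the form (\ref{eq:bethe}) with $p_i=1/(1-m_i^2)$. Our lower bounds on $\ell$ thus also apply to that matrix whenever it is positive definite.

Let $R=\Id-\diag(A)^{-1/2}A\diag(A)^{-1/2}$ be the matrix of partial correlations. For $A\succ0$, the relaxed constraint $\rho(R)<1$ of~\cite{FHLM} is equivalent to $\Id+R\succ0$, that is, to $A\prec2\diag(A)$. The next lemma relates it to stability. The proof uses the weighted Ihara--Bass correspondence of Watanabe and Fukumizu~\cite{WaFu}, and excludes non-real eigenvalues with a quadratic form, in the spirit of Kotani and Sunada~\cite{KS}.

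\begin{lemma}\label{lem:stable}
Let $A\succ0$.
\begin{itemize}
\item[(i)] If $A$ is stable, then $A\prec2\diag(A)$.
\item[(ii)] Suppose that $\sum_jR_{ij}^2\le v\le\frac14$ for all $i$. Then $A$ is compatible. If moreover $\Id+R\succ0$ and
\[
\sqrt v+\max_{i,j}|R_{ij}|<u:=\tfrac12\bigl(1+\sqrt{1-4v}\bigr),
\]
then $A$ is stable and plain GaBP converges for every $h$.
\end{itemize}
\end{lemma}

\begin{proof}
In the variables $g_{i\to j}=h_{i\to j}/\sqrt{p_i}$, the linear part of (\ref{eq:h}) is
\[
(Bg)_{i\to j}=\sum_{k\ne i,j}t_{ik}\,g_{k\to i}.
\]
Let $0<|z|\le1$. For a vector $x$, the equations $x_i=g_{i\to j}+zt_{ij}g_{j\to i}$ have the unique solution
\[
g_{i\to j}=\frac{x_i-zt_{ij}x_j}{1-z^2t_{ij}^2},
\]
and this solution satisfies $(g-zBg)_{i\to j}=(H(z)x)_i$. Conversely, if $g=zBg$, then $g_{i\to j}+zt_{ij}g_{j\to i}$ does not depend on $j$, so $g$ arises from some $x$ in this way. Hence $1/z$ is an eigenvalue of $B$ if and only if $H(z)$ is singular.

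(i) The matrix $H(z)$ is nonsingular on $[-1,1]$ and $H(0)=\Id$, so $H(-1)\succ0$. By (\ref{eq:bethe}), $H(-1)$ is congruent to $2\diag(A)-A$.

(ii) Rescale so that $A=\Id-R$. Since $u+v/u=1$, Lemma~\ref{lem:mono} applies with $\underline q=u$. At the resulting fixed point $|t_{ij}|\le|R_{ij}|/u$. Under the additional assumptions,
\begin{equation}\label{eq:rows}
\sum_{j\ne i}\frac{t_{ij}^2}{(1-|t_{ij}|)^2}\le\frac{v}{(u-\max|R_{kl}|)^2}<1.
\end{equation}
Fix a complex vector $x\ne0$. For $|\mu|\ge1$ put
\[
\varphi(\mu)=\mu\,x^*H(1/\mu)x
=\mu\|x\|^2+\sum_{i<j}\sum_{s=\pm1}\Bigl(\frac{t_{ij}^2}{\mu+st_{ij}}-st_{ij}\Bigr)\frac{|x_i+sx_j|^2}{2}.
\]
For distinct $\mu,\mu'$ in this domain,
\[
\frac{\varphi(\mu)-\varphi(\mu')}{\mu-\mu'}
=\|x\|^2-\sum_{i<j}\sum_{s=\pm1}\frac{t_{ij}^2}{(\mu+st_{ij})(\mu'+st_{ij})}\,\frac{|x_i+sx_j|^2}2.
\]
By (\ref{eq:rows}) the double sum has modulus less than $\|x\|^2$, so the quotient has positive real part.

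Since $\varphi(\bar\mu)=\overline{\varphi(\mu)}$, the function $\varphi$ has no non-real zero. It is increasing on $[1,\infty)$ and on $(-\infty,-1]$. Also $\varphi(1)>0>\varphi(-1)$, because $H(\pm1)\succ0$. So $\varphi$ has no zero at all, and $\rho(B)<1$.

Along plain GaBP, (\ref{eq:h}) is an affine recursion whose coefficients converge. Its limit is a contraction in a suitable norm, so the fields converge.
\end{proof}

Every stable model constructed below comes from Lemma~\ref{lem:stable}(ii), so plain GaBP converges on it.

\section{An obstruction to compatibility}\label{sec:cert}

\subsection{A trace inequality}

To use (\ref{eq:dual}) we need matrices $M$ with $\Tr(AM)\ge0$ for all compatible $A$ at once. Call a symmetric matrix $M$ a \emph{certificate} for a partition if there are $d>0$ and $\theta\in[0,1]$ such that, for all groups $I\ne J$,
\begin{equation}\label{eq:cert}
M_{JJ}\succeq d\,\Id,\qquad \|M_{IJ}\|\le\theta d,\qquad
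\sum_{K\ne J}M_{JK}M_{KJ}\preceq2\bigl(1+\sqrt{1-\theta^2}\bigr)d^2\,\Id.
\end{equation}
For single variables and $d=1$, the last condition bounds the sum of the squared off-diagonal entries of each row. The bound goes from $2$ at $\theta=1$ to $4$ as $\theta\to0$. These two values will produce the fractions $1/3$ and $1/5$.

\begin{lemma}\label{lem:cert}
If $A$ has a proper fixed point for a partition, and $M$ is a certificate for that partition, then $\Tr(AM)\ge0$.
\end{lemma}

\begin{proof}
Take $d=1$ and put $\gamma=\frac12(1+\sqrt{1-\theta^2})$, so that $\theta^2=4\gamma(1-\gamma)$. The number $\Tr(A_{IJ}M_{JI})$ is the Frobenius product of $A_{IJ}Q_{J\to I}^{-1/2}$ and $M_{IJ}Q_{J\to I}^{1/2}$. Therefore
\begin{align*}
|\Tr(A_{IJ}M_{JI})|&\le\gamma\Tr G_{J\to I}+\frac1{4\gamma}\Tr(Q_{J\to I}M_{JI}M_{IJ})\\
&\le\gamma\Tr G_{J\to I}+(1-\gamma)\Tr G_{I\to J}+\frac1{4\gamma}\Tr(P_JM_{JI}M_{IJ}).
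\end{align*}
The second line uses $Q_{J\to I}=P_J+G_{I\to J}$ and $\|M_{IJ}\|^2\le4\gamma(1-\gamma)$. Sum over ordered pairs and apply the last condition of (\ref{eq:cert}), then (\ref{eq:block}):
\[
\sum_{I\ne J}|\Tr(A_{IJ}M_{JI})|\le\sum_{I\ne J}\Tr G_{I\to J}+\sum_J\Tr P_J
=\Tr A\le\sum_J\Tr(A_{JJ}M_{JJ}).\qedhere
\]
\end{proof}

In the scalar case, the lemma is a relative of the Alon--Boppana type bounds for universal covers and weighted graphs~\cite{Hoory,ST}. The form needed here is linear in $A$ and assumes nothing about its degrees, weights or girth.

\subsection{Certificates with random eigenvectors}

For $f\in\RR^N$, write $\bar f$ and $\sigma(f)$ for the mean and the standard deviation of its entries. Let $U$ be a Haar distributed orthogonal matrix and put $f^U=U\diag(f)U^T$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $N\to\infty$.

\begin{lemma}\label{lem:haar}
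Let $1\le b=o(N)$. Let $f$ be independent of $U$, with entries bounded uniformly in $N$.
\begin{itemize}
\item[(i)] Uniformly over all partitions into groups of size at most $b$ and all groups $I\ne J$, the matrix $F=f^U$ satisfies
\[
F_{JJ}=\bar f\,\Id+o(1),\qquad F_{IJ}=o(1),\qquad\sum_{K\ne J}F_{JK}F_{KJ}=\sigma(f)^2\,\Id+o(1),
\]
in operator norm and in probability.
\item[(ii)] If $\sigma(f)\le2\bar f-\varepsilon$ for a fixed $\varepsilon>0$, then w.h.p.\ $f^U$ is a certificate for all these partitions simultaneously.
\end{itemize}
\end{lemma}

\begin{proof}
For a fixed unit vector $x$, the vector $U^Tx$ is uniform on the sphere, and $x^TFx$ is a Lipschitz function of it with mean $\bar f$. By concentration on the sphere~\cite[Chapter~5]{Ver}, a deviation larger than $\delta$ has probability at most $2e^{-cN\delta^2}$. Here $c>0$ depends only on the bound on $f$.

The unit sphere on a set of $2b$ coordinates has a $\frac14$-net of at most $9^{2b}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net~\cite[Chapter~4]{Ver}. Since $\binom N{2b}9^{2b}=e^{o(N)}$, all principal submatrices of $F-\bar f\,\Id$ of size at most $2b$ are uniformly $o(1)$.

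This gives the first two estimates. The third follows by applying the first to $F^2$ as well, because the sum equals $(F^2)_{JJ}-(F_{JJ})^2$.

For (ii), take $d=\bar f-\varepsilon/4\ge\varepsilon/4$, so that $\sigma(f)\le2d-\varepsilon/2$. Then (\ref{eq:cert}) holds w.h.p.\ for a sufficiently small fixed $\theta>0$.
\end{proof}

\section{Exact loss for random eigenvectors}\label{sec:random}

\subsection{Reduction to the spectrum}

For $\lambda\in[1,\kappa]^N$ and $a\in(0,\infty)^N$ put
\[
\Phi(a)=\frac1{2N}\sum_k\bigl(\lambda_ka_k-1-\log(\lambda_ka_k)\bigr).
\]
This is the loss of $a^U$ when $\hC=\lambda^U$. Consider the two convex programs
\begin{align*}
V(\lambda)&=\min\{\Phi(a):\ \sigma(a)\le\bar a/2\},\\
V_{\st}(\lambda)&=\min\{\Phi(a):\ \sigma(a)\le\bar a/2,\ \ a_k\le2\bar a\text{ for all }k\}.
\end{align*}

\begin{theorem}\label{th:random}
Fix $\kappa$ and let $1\le b=o(N)$. Let $\hC=\lambda^U$, where $\lambda\in[1,\kappa]^N$ is independent of the Haar matrix $U$. Then, in probability,
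\[
\inf_{A\ b\text{-compatible}}\ell(A)=V(\lambda)+o(1),\qquad
\inf_{A\ \text{stable}}\ell(A)=V_{\st}(\lambda)+o(1).
\]
\end{theorem}

The competing matrices $A$ need not commute with $\hC$, and the partition may depend on $\hC$.

\begin{proof}
\emph{Optimality conditions.} Let $a$ be the minimizer of either program. Constant vectors are strictly feasible. If the first constraint is active, its gradient is a positive multiple of $a-\frac54\bar a$. Hence there are multipliers $\eta\ge0$ and $\zeta_k\ge0$ with
\begin{equation}\label{eq:kkt}
m_k:=\lambda_k-\frac1{a_k}=\eta\Bigl(\frac54\bar a-a_k\Bigr)+2\bar\zeta-\zeta_k.
\end{equation}
In the first program $\zeta=0$. In the second, $\zeta_k=0$ unless $a_k=2\bar a$.

Optimality with respect to the scale of $a$ gives $\sum_k\lambda_ka_k=N$, so $1/\kappa\le\bar a\le1$. If $a_k\le\bar a$, then $m_k\ge0$ and thus $a_k\ge1/\kappa$. If $a_k>2\bar a$, we are in the first program, so $m_k\le0$ and $a_k\le1$. In all cases
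\begin{equation}\label{eq:abound}
1/\kappa\le a_k\le2,\qquad|m_k|\le\kappa.
\end{equation}
Averaging (\ref{eq:kkt}) gives $\eta\bar a/4+\bar\zeta\le\kappa$. So $\eta$ and $\bar\zeta$, and then every $\zeta_k$, are bounded in terms of $\kappa$ alone.

\emph{Lower bound.} Fix $0<\varepsilon<1/4$. The vector $f=\eta(\frac54\bar a-a)+\varepsilon$ satisfies
\[
\sigma(f)\le\eta\bar a/2=2\bar f-2\varepsilon.
\]
By Lemmas~\ref{lem:cert} and~\ref{lem:haar}, w.h.p.\ $\Tr(Af^U)\ge0$ for every $b$-compatible $A$.

In the second program, $\zeta^U$ is positive semidefinite, and w.h.p.\ its diagonal entries are at most $\bar\zeta+\varepsilon/2$. For stable $A$, Lemma~\ref{lem:stable}(i) then gives
\[
\Tr(A\zeta^U)\le2\Tr\bigl(\diag(A)\zeta^U\bigr)\le(2\bar\zeta+\varepsilon)\Tr A.
\]
In both cases, therefore, the matrix
\[
M=(m+2\varepsilon)^U=f^U+(2\bar\zeta+\varepsilon)\Id-\zeta^U
\]
satisfies $\Tr(AM)\ge0$ on the relevant class. The eigenvalues of $\hC-M$ are $1/a_k-2\varepsilon\ge(1-4\varepsilon)/a_k$. By (\ref{eq:dual}) and $\sum_k\lambda_ka_k=N$,
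\[
\ell(A)\ge\Phi(a)+\tfrac12\log(1-4\varepsilon).
\]

\emph{Upper bound.} Take $A=((1-\varepsilon)a+\varepsilon\bar a)^U$. By (\ref{eq:abound}) its loss is $\Phi(a)+O(\varepsilon)$. By Lemma~\ref{lem:haar}(i), $A_{ii}=\bar a+o(1)$ and $\max|R_{ij}|=o(1)$, and w.h.p.\ $\sum_jR_{ij}^2\le(1-\varepsilon)/4$ for all $i$. So $A$ is compatible by Lemma~\ref{lem:stable}(ii).

In the second program we also have $A\preceq(2-\varepsilon)\bar a\,\Id\prec2\diag(A)$ w.h.p., and the same lemma shows that $A$ is stable. Letting $\varepsilon\to0$ ends the proof.
\end{proof}

\subsection{Examples}\label{sec:examples}

\paragraph{Factor models.}
Suppose that a fraction $\alpha\in(0,1)$ of the $\lambda_k$ equal $\kappa$ and the others equal $1$. By symmetry and strict convexity, the minimizer $a$ is constant on each of the two sets. Let $x$ be the ratio of its value on the second set to its value on the first. An exact fit needs $x=\kappa$. For $x\ge1$, the constraint $\sigma(a)\le\bar a/2$ reads
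\[
(x-1)\,\psi(\alpha)\le1,\qquad\psi(\alpha)=2\sqrt{\alpha(1-\alpha)}-(1-\alpha).
\]
For $\alpha\le1/5$ we have $\psi(\alpha)\le0$, so $V=0$ whatever the value of $\kappa$. For $\alpha>1/5$ the ratio is capped, and optimizing the scale of $a$ gives
\begin{equation}\label{eq:factor}
V=\frac12\bigl[\log(1-\alpha+\alpha y)-\alpha\log y\bigr],\qquad
y=\max\Bigl\{1,\frac{\kappa}{1+1/\psi(\alpha)}\Bigr\}.
\end{equation}
Thus GaBP can carry up to $N/5$ arbitrarily strong factors in random directions, and no larger fraction. For $\alpha\le1/2$ this minimizer also satisfies $a_k\le2\bar a$, so $V_{\st}=V$.

\paragraph{Sampling noise.}
Let $\hC$ be the empirical covariance of $S$ independent $\mathcal N(0,\Id)$ vectors, with $N/S\to c\in(0,1)$. Its eigenvectors are Haar distributed and independent of its eigenvalues. The spectrum converges to the Marchenko--Pastur law, and the extreme eigenvalues converge to the ends $(1\pm\sqrt c)^2$ of its support~\cite{BS}. So Theorem~\ref{th:random} applies after rescaling. For $a^0=1/\lambda$,
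\[
\overline{a^0}\to\frac1{1-c},\qquad\sigma(a^0)^2\to\frac c{(1-c)^3},\qquad\max_ka^0_k\to\frac1{(1-\sqrt c)^2}.
\]
In the limit, $a^0$ meets the first constraint exactly when $c\le1/5$, and the second exactly when $c\le1/9$.

If the constraints hold in the limit, an arbitrarily small shrinkage of $a^0$ towards its mean is feasible for large $N$, so the minimum tends to $0$. Conversely, by (\ref{eq:abound}), a vanishing minimum forces $a-a^0\to0$ in mean square, and the constraints pass to the limit law.

Hence $\hC$ can be fitted with vanishing loss by compatible models if and only if $c\le1/5$, and by stable models if and only if $c\le1/9$.

\paragraph{Walk-summable models.}
Walk-summability means that $A$ remains positive definite when each off-diagonal entry is replaced by $-|A_{ij}|$. It implies $\sum_{i\ne j}|A_{ij}|\le\Tr A$. In the setting of Theorem~\ref{th:random}, the matrix $M=\hC-(\bar\lambda-\varepsilon)\Id$ has diagonal entries $\varepsilon+o(1)$ and other entries $o(1)$. So w.h.p.\ $\Tr(AM)\ge0$ for all walk-summable $A$, and (\ref{eq:dual}) gives
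\[
\ell(A)\ge\tfrac12\bigl(\log\bar\lambda-\overline{\log\lambda}\bigr)-o(1).
\]
This is the loss of the model $\Id/\bar\lambda$, which has no links. For the factor model with $\alpha=1/\log\kappa$ and $\kappa\ge e^2$, it is at least $\frac12\log(\kappa/\log\kappa)-\frac12-o(1)$. The next section shows that allowing all compatible models lowers the worst-case coefficient to $2/5$, and no further.

\section{Worst-case loss}\label{sec:worst}

Let $\Lambda(\kappa)$ be the supremum of $\inf\{\ell(A):A\text{ compatible}\}$ over all $N$ and all $\hC\succ0$ of condition number at most $\kappa$. Define $\Lambda_{\st}(\kappa)$ in the same way with stable models.

\begin{theorem}\label{th:worst}
\leavevmode
\begin{itemize}
\item[(i)] $\Lambda(\kappa)=0$ if and only if $\kappa\le(3+\sqrt5)/2$.
\item[(ii)] For $\kappa\ge e^2$,
\[
\Bigl|\Lambda(\kappa)-\frac25\log\frac\kappa{\log\kappa}\Bigr|\le\frac65.
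\]
The lower bound is attained, for arbitrarily large $N$, by matrices $\hC$ whose inverse has a graph of degree bounded in terms of $\kappa$ alone.
\item[(iii)] For $\kappa\ge1$, $\ \Lambda(\kappa)\le\Lambda_{\st}(\kappa)\le\frac5{12}\log\kappa+\frac12$.
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. We normalize $\Id\preceq\hC\preceq\kappa\Id$ and write $L=\log\kappa$.

\subsection{The range without loss}

The matrix $A=\kappa\hC^{-1}$ has its spectrum in $[1,\kappa]$. The diagonal of $(A-\Id)(\kappa\Id-A)\succeq0$ gives
\[
\sum_{k\ne i}A_{ik}^2\le(A_{ii}-1)(\kappa-A_{ii}).
\]
With $u=(\kappa+1)/5$ we have the identity
\[
u(A_{ii}-u)-(A_{ii}-1)(\kappa-A_{ii})=(A_{ii}-2u)^2+\kappa-\frac{(\kappa+1)^2}5.
\]
The right-hand side is nonnegative for $1\le\kappa\le(3+\sqrt5)/2$. In this range (\ref{eq:cone}) holds with $u_i=u$, so $\hC^{-1}$ itself is compatible.

Conversely, $\alpha=(5+\sqrt5)/10$ gives $1+1/\psi(\alpha)=(3+\sqrt5)/2$. For any larger $\kappa$ the value (\ref{eq:factor}) is positive, and it is continuous in $\alpha$. Theorem~\ref{th:random} then gives $\Lambda(\kappa)>0$. This proves (i).

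\subsection{Lower bound}

Let $L\ge2$, $\delta=1/L$ and $\alpha=\frac15+\delta$. Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor\alpha N\rfloor$, and put
\[
\hC=\Id+(\kappa-1)\Pi,\qquad M=\frac\kappa2\Bigl(\Pi-\frac\delta2\,\Id\Bigr).
\]
We have
\[
4(\alpha-\delta/2)^2-\alpha(1-\alpha)=\delta/5+2\delta^2>0,
\]
so w.h.p.\ $M$ is a certificate, by Lemma~\ref{lem:haar}(ii). The matrix $\hC-M$ is at least $\kappa/2$ on the range of $\Pi$, and at least $\kappa/(4L)$ on its kernel. By (\ref{eq:dual}), for large $N$ every compatible $A$ satisfies
\[
2\ell(A)\ge-\alpha\log2+\Bigl(\frac45-\frac1L\Bigr)\log\frac\kappa{4L}-o(1)
\ge\frac45\log\frac\kappa L-1-\log4.
\]
Since $1+\log4<12/5$, this is the lower bound in (ii).

Now fix one such pair $(\hC,M)$, of a size depending only on $\kappa$, and take direct sums of copies. A direct sum of copies of $M$ is still a certificate for single variables, and the bound on $\ell$ in (\ref{eq:dual}) is unchanged. This gives the examples of bounded degree. The competing model $A$ is free to link different copies.

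\subsection{Upper bound by a convex program}

Let $\hC$ be arbitrary, and let $A$ minimize $\ell$ over the positive definite matrices in the closure of $\KK$. The minimum exists because $\ell$ has compact sublevel sets. As $A$ is a limit of compatible models, it is enough to bound $\ell(A)$.

\paragraph{The residual.}
Put $M=\hC-A^{-1}$. Optimality over a convex cone gives
\[
\Tr(AM)=0,\qquad\Tr(A'M)\ge0\quad\text{for all }A'\in\KK.
\]
All positive diagonal matrices belong to $\KK$, so $0\le M_{ii}\le\hC_{ii}\le\kappa$. Set
\[
D=\Id+\diag(M)\preceq2\kappa\Id,\qquad W=D^{-1/2}(M+\Id)D^{-1/2}.
\]
The matrix $W$ has unit diagonal.

Define $Z$ by $Z_{ij}=-W_{ij}/2$ for $i\ne j$ and $Z_{ii}=1+\sum_{k\ne i}Z_{ik}^2$. Then $A'=D^{-1/2}ZD^{-1/2}$ satisfies (\ref{eq:cone}) with $u_i=1/D_{ii}$. Consequently
\[
0\le\Tr\bigl(A'(M+\Id)\bigr)=\Tr(ZW)=N-\frac14\sum_{i\ne j}W_{ij}^2,
\]
that is, $\Tr W^2\le5N$.

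Let $W_-\succeq0$ be the negative part of $W$, with rank $\beta N$ and trace $\tau N$. The remaining $(1-\beta)N$ eigenvalues of $W$ sum to $(1+\tau)N$. By the Cauchy--Schwarz inequality, $(1+\tau)^2\le5(1-\beta)$, and so
\begin{equation}\label{eq:inertia}
\beta\le\frac45-\frac25\tau.
\end{equation}

\paragraph{From the residual to the loss.}
We have
\[
A^{-1}=\hC+\Id-D^{1/2}WD^{1/2}\preceq2\hC+D^{1/2}W_-D^{1/2}.
\]
Also $\Tr(A\hC)=N$ and $D^{1/2}\hC^{-1}D^{1/2}\preceq2\kappa\Id$. Hence
\begin{align*}
2N\ell(A)=\log\det(\hC^{-1}A^{-1})
&\le\log\det\bigl(2\Id+W_-^{1/2}D^{1/2}\hC^{-1}D^{1/2}W_-^{1/2}\bigr)\\
&\le N\log2+\log\det(\Id+\kappa W_-).
\end{align*}
If $\beta=0$ we are done. Otherwise, concavity of the logarithm and $\kappa/L\ge1$ give
\[
2\ell(A)\le\log2+\beta\log\Bigl(1+\frac{\kappa\tau}\beta\Bigr)
\le\log2+\beta\log\frac\kappa L+\beta\log\Bigl(1+\frac{L\tau}\beta\Bigr).
\]
By (\ref{eq:inertia}) and $\log(\kappa/L)\ge L/2$, the second term on the right is at most $\frac45\log(\kappa/L)-L\tau/5$. The third is at most $\log(1+L\tau)\le\log5+L\tau/5$. Therefore
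\[
2\ell(A)\le\frac45\log\frac\kappa L+\log10.
\]
Since $\log10<12/5$, this completes the proof of (ii).

\subsection{A stable model for arbitrary data}

The first inequality in (iii) holds because stable models are compatible. For the second, we add independent noise to the variables. Its variances are chosen by a regularized form of Forster's scaling~\cite{For}.

Let $\Delta=\diag(\delta_1,\dots,\delta_N)\succ0$ minimize
\[
\log\det(\hC+\Delta)-\tfrac56\log\det\Delta.
\]
A minimizer exists because $\det(\hC+\Delta)\ge\prod_i(1+\delta_i)$. It satisfies $\delta_i[(\hC+\Delta)^{-1}]_{ii}=5/6$ for all $i$. Define
\begin{align*}
A&=6(\hC+\Delta)^{-1},\\
Y&=\Id-\Delta^{1/2}(\hC+\Delta)^{-1}\Delta^{1/2}=\bigl(\Id+\Delta^{1/2}\hC^{-1}\Delta^{1/2}\bigr)^{-1}.
\end{align*}
Then $0\prec Y\prec\Id$ and $Y_{ii}=1/6$, and the partial correlations of $A$ are $R=(6Y-\Id)/5$.

From $Y^2\preceq Y$ we get $\sum_jR_{ij}^2\le1/5$. From $Y\succ0$ we get $|R_{ij}|\le1/5$ and $\Id+R\succ0$. Since
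\[
5^{-1/2}+\tfrac15<0.65<0.72<\tfrac12(1+5^{-1/2}),
\]
Lemma~\ref{lem:stable}(ii) shows that $A$ is stable.

The inequality $[(\hC+\Delta)^{-1}]_{ii}\ge1/(\kappa+\delta_i)$ gives $\delta_i\le5\kappa$. So the eigenvalues of $Y$ lie in $[y_0,1]$ with $y_0=1/(6\kappa)$, and their mean is $1/6$. On this interval, by convexity,
\[
-\log y\le\frac{1-y}{1-y_0}\log\frac1{y_0}\le(1-y)\Bigl(1+\log\frac1{y_0}\Bigr).
\]
Finally, $A\hC$ is similar to $6Y$, whose trace is $N$. Hence
\[
2\ell(A)=-\frac1N\log\det(6Y)\le-\log6+\frac56\bigl(1+\log(6\kappa)\bigr)\le\frac56\log\kappa+1.
\]
This proves (iii) and ends the proof of Theorem~\ref{th:worst}.\qed

\section{Number of samples needed for a bounded likelihood}\label{sec:samples}

Let now $\hC=XX^T/S$, where the columns of $X\in\RR^{N\times S}$ are $S\ge1$ samples. Without constraints, the likelihood is unbounded whenever $S<N$. Compatibility lowers this threshold by a constant factor.

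\begin{theorem}\label{th:samples}
Let $N\ge4$, and let $\LL^\star$ be the supremum of $\LL$ over compatible models.
\begin{itemize}
\item[(i)] If $S\le N/5$, then $\LL^\star=\infty$ for every $X$.
\item[(ii)] If $S\ge N/3$, then $\LL^\star<\infty$ for almost every $X$.
\item[(iii)] If $S<N/3$, then $\LL^\star=\infty$ on a nonempty open set of matrices $X$.
\item[(iv)] Let $X$ have independent standard Gaussian entries, with $S/N\to\alpha\in(0,1)$. If $\alpha>1/5$, then w.h.p.\ $\LL$ is bounded above, even over $b$-compatible models with $b=o(N)$. If $\alpha<1/5$, then w.h.p.\ it is unbounded, even over stable models.
\end{itemize}
\end{theorem}

\paragraph{Few samples: proof of (i).}
Apply the upper bound of Theorem~\ref{th:worst}(ii) to $\hC+\varepsilon\Id$, with $\kappa=(1+\|\hC\|)/\varepsilon$. Replacing $\hC+\varepsilon\Id$ by $\hC$ can only increase the likelihood of a model. As $\varepsilon\to0$ we obtain
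\[
\LL^\star\ge(N-S)\log\frac1\varepsilon-\frac{4N}5\Bigl(\log\frac1\varepsilon-\log\log\frac1\varepsilon\Bigr)-O(1)\longrightarrow\infty.
\]

\paragraph{Many samples: proof of (ii).}
If $S\ge N$, then $\hC\succ0$ for almost every $X$. Otherwise $2\le S<N$, and for almost every $X$ any $S$ of its rows $x_1,\dots,x_N\in\RR^S$ are linearly independent. Under this condition, Forster's theorem~\cite{For} provides an invertible matrix $T$ such that the unit vectors $y_i=Tx_i/\|Tx_i\|$ satisfy
\[
\sum_iy_iy_i^T=\frac NS\,\Id.
\]
Rescaling the variables does not affect the finiteness of $\LL^\star$, so we may assume that $\|Tx_i\|=1$.

The Gram matrix $Y=XT^TTX^T$ of the $y_i$ then has unit diagonal, and
\[
\sum_{j\ne i}Y_{ij}^2=\frac NS-1\le2.
\]
No two $y_i$ are parallel, so we can fix $\theta$ with $\max_{i\ne j}|Y_{ij}|<\theta<1$. For small $\varepsilon>0$, the matrix $Y-\varepsilon\Id$ satisfies (\ref{eq:cert}) with $d=1-\varepsilon$.

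Choose $c>0$ with $cY\preceq\hC$, and put $M=c(Y-\varepsilon\Id)$. Then $\hC-M\succeq c\varepsilon\Id$. Lemma~\ref{lem:cert} and (\ref{eq:dual}) now bound $\LL^\star$.

\paragraph{An extremal model: proof of (iii).}
Here $N\ge3S+1$. We construct $A_0\succeq0$, with a kernel of dimension $S$, that satisfies (\ref{eq:sub}) strictly. The Laplacian of a triangle supplies one kernel vector for three variables, but has no slack in (\ref{eq:sub}). The Laplacian of a $4$-clique has slack, and a weak coupling passes some of it to any number of triangles.

Split the variables into a core $x\in\RR^4$, triples $y^1,\dots,y^{S-1}\in\RR^3$, and a remainder $z$. Let $\Gamma_n=n\Id-\mathbf 1\mathbf 1^T$ and $w=\frac14(1,1,-1,-1)^T$. Let $s(y)$ be the sum of all coordinates of all triples. Define $A_0$ by the quadratic form
\[
\bigl(x+\varepsilon s(y)w\bigr)^T\Gamma_4\bigl(x+\varepsilon s(y)w\bigr)+\sum_r(y^r)^T\Gamma_3\,y^r+\|z\|^2.
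\]
It is positive semidefinite, with a kernel of dimension $S$. Apart from the identity block on $z$, its entries are as follows:
\begin{itemize}
\item in the core, $3$ on the diagonal and $-1$ off it;
\item in a triple, $2+\varepsilon^2$ on the diagonal and $-(1-\varepsilon^2)$ off it;
\item $\pm\varepsilon$ between the core and a triple, and $\varepsilon^2$ between two triples.
\end{itemize}
Take $\underline q_{i\to j}=1/2$ for $i$ in the remainder, and otherwise
\[
\underline q_{i\to j}=
\begin{cases}
19/10& i,j\text{ in the core},\\
7/5& i\text{ in the core, }j\text{ outside it},\\
(1-\varepsilon^2)(1+\varepsilon/3)& i,j\text{ in the same triple},\\
\varepsilon/2& i\text{ in a triple, }j\text{ outside it}.
\end{cases}
\]
We check (\ref{eq:sub}) as $\varepsilon\to0$, with $N$ fixed. At a vertex of the remainder it is immediate.

At a core vertex, the triples contribute $O(\varepsilon)$ to the sums. It is then enough to note that
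\[
3-\frac{20}{19}>\frac{19}{10},\qquad3-\frac{30}{19}>\frac75.
\]

At a vertex of a triple, the core contributes $\frac{20}7\varepsilon^2$ and the other triples contribute $O(\varepsilon^3)$. For $j$ in the same triple, the slack in the first inequality of (\ref{eq:sub}) is
\[
2+\varepsilon^2-\frac{20}7\varepsilon^2-(1-\varepsilon^2)\Bigl(1+\frac\varepsilon3+\frac1{1+\varepsilon/3}\Bigr)+O(\varepsilon^3)
=\Bigl(\frac17-\frac19\Bigr)\varepsilon^2+O(\varepsilon^3)>0.
\]
The right-hand side of the second inequality is $\frac23\varepsilon+O(\varepsilon^2)>\varepsilon/2$. This also settles the first inequality for $j$ outside the triple.

Fix a small $\varepsilon$. All the inequalities are strict, so they hold on a neighborhood of $A_0$. Let the columns of $X_0$ be a basis of $\ker A_0$. For $X$ near $X_0$, the matrix
\[
E=\Id+(X_0-X)(X^TX)^{-1}X^T
\]
is near $\Id$ and satisfies $EX=X_0$. So $A=E^TA_0E\succeq0$ is near $A_0$, and $AX=0$. For large $r$, the matrix $A+\Id/r$ is compatible by Lemma~\ref{lem:mono}, and hence so is $rA+\Id$. Its likelihood $\log\det(rA+\Id)-\Tr\hC$ tends to infinity with $r$.

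\paragraph{Independent variables: proof of (iv).}
The orthogonal projection $\Pi$ onto the column space of $X$ is uniformly random of rank $S$.

If $\alpha>1/5$, then $\sqrt{\alpha(1-\alpha)}<2\alpha$. By Lemma~\ref{lem:haar}(ii), for a small fixed $\varepsilon>0$ the matrix $\Pi-\varepsilon\Id$ is w.h.p.\ a certificate for all partitions into groups of size at most $b$. Apply (\ref{eq:dual}) with $M=c(\Pi-\varepsilon\Id)$, where $c$ is the least nonzero eigenvalue of $\hC$.

If $\alpha<1/5$, take $A=\Id+r(\Id-\Pi)$. By Lemma~\ref{lem:haar}(i), uniformly in $r>0$,
\[
\max|R_{ij}|=o(1),\qquad\sum_jR_{ij}^2\le\frac\alpha{1-\alpha}+o(1).
\]
Here $\alpha/(1-\alpha)<1/4$. Moreover, w.h.p.\ all $\Pi_{ii}<1/2$, so that $A\preceq(1+r)\Id\prec2\diag(A)$. By Lemma~\ref{lem:stable}(ii), w.h.p.\ all these models are stable. Their likelihood $(N-S)\log(1+r)-\Tr\hC$ is unbounded in $r$. This ends the proof of Theorem~\ref{th:samples}.\qed

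\section{Conclusion}

Compatibility with GaBP has a cost in likelihood that no refinement of the link selection in~\cite{FHLM} can remove. In the worst case this cost is $\frac25\log(\kappa/\log\kappa)+O(1)$ per variable, even for data generated by a GMRF whose degree does not grow with $N$. A convex program over the cone (\ref{eq:cone}) stays within this worst-case bound on all data. For random eigenvectors and bounded condition number, the asymptotic cost is given by a convex program on the spectrum. On such data walk-summable models gain nothing per variable over the empty graph, while stable models can reproduce up to $N/5$ strong factors.

Two questions are left open. The first is the worst-case coefficient for stable models, which lies between $2/5$ and $5/12$. The gap comes from large individual partial correlations, which Lemma~\ref{lem:stable}(ii) handles with a margin. The second is the exact value of $\Lambda(\kappa)$ above $(3+\sqrt5)/2$, for which the maximum of (\ref{eq:factor}) over $\alpha$ is a lower bound.

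\end{document}
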